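# Log-SOS-Concave Maximum Likelihood Can Lose the Parametric Rate at Every Degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hu and Cytrynbaum estimate a log-concave density by maximizing the likelihood over densities $\exp(-s)$ with $s$ an sos-convex polynomial of degree $d$. We show that the sum-of-squares certificate has a statistical cost which no choice of $d$ removes. On the unit ball in any fixed dimension $p\ge 6$, we give an explicit log-concave density with a quartic potential at which the squared Hellinger error from $n$ samples, minimized over all degrees, has exact order $n^{-7/(p+7)}$ in probability. With convex polynomials in place of sos-convex ones, the error is $O_P((\log n)^p/n)$. The cause is a saturation phenomenon: the $L^r$ distance from our quartic to the sos-convex polynomials of degree $d$ has exact order $d^{-2-3/r}$, while globally convex polynomials approach it exponentially fast.

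## 1 Introduction

Suppose we observe $n$ independent samples from an unknown density on a compact convex set $K\subset\mathbb R^p$. The density is log-concave if it is proportional to $\exp(-s)$ for a convex function $s$, which we call its potential. The maximum likelihood estimator over all such densities is studied in [Cule et al. (2010)]. A smooth alternative takes $s$ to be a convex polynomial, but convexity of polynomials is NP-hard to decide [Ahmadi et al. (2013)].

For this reason [Hu and Cytrynbaum] require $s$ to be sos-convex of degree $d$, which is a semidefinite constraint. They conjecture that sos-convex polynomials are dense among continuous convex functions. Assuming this, they argue that their likelihood tends to that of [Cule et al. (2010)] as $d\to\infty$, and they ask how the estimator behaves as the degree increases.

Denseness is now known. It follows from the perturbation method of [Lasserre and Netzer (2007)], as written out in [Gammer (2026)]. For polynomials that are only required to be globally convex, [Bondarenko et al. (2026)] obtain the uniform rate $O(d^{-2})$ for convex $C^2$ functions on the ball, improving on [Shvedov (1982)]. So although convexity and sos-convexity differ at a fixed degree [Ahmadi and Parrilo (2013)], one might hope that a modest increase in degree makes up the difference. We show that it does not. For the unit ball $K$ and every fixed $p\ge6$, we prove:

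1. There is a quartic $q$, convex on a neighborhood of $K$, whose $L^r(K)$ distance from the sos-convex polynomials of degree $d$ has order $d^{-2-3/r}$ for $1\le r\le\infty$. In the uniform norm this is the worst possible order for a $C^2$ function convex on $[-3,3]^p$. The distance from $q$ to the globally convex polynomials is $O(3^{-d})$.

2. At the density proportional to $e^{-q}$, the squared Hellinger error of the log-sos-concave estimator has order $n^{-7/(p+7)}$ in probability, even when the degree is chosen with knowledge of the sample and the truth. The estimator based on convex polynomials attains $(\log n)^p/n$.

3. For every $\varepsilon>0$ there is a globally convex polynomial potential at which the second estimator attains $1/n$, while the first has error at least of order $n^{-7/(p+7)-\varepsilon}$ at every degree.

These statements persist for certificates that prove convexity only on $K$, of the kind used on boxes in [Curmei and Hall (2025)].

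The exponent 7 has a geometric explanation. The Hessian of $q$ fails to be a sum of squares locally along a subspace of codimension three. Repairing this at degree $d$ requires extra curvature $d^{-2}$ in directions tangent to that subspace. This curvature accumulates to an error $d^{-2}$ in the potential itself, on a tube of radius $1/d$. The squared error is therefore $d^{-4}\cdot d^{-3}$.

The closest lower bounds we know are those announced in [Taveira Blomenhofer et al. (2026)]. There, nonnegative forms that are not sums of squares give errors $d^{-4}$ and $d^{-6}$ in polynomial optimization on the cube. The underlying Taylor-expansion obstruction is classical in the theory of bad points; see [Benoist (2021)]. Our Lemma 4.2 is a quantitative matrix version of it. Building a quartic from a biquadratic form goes back to [Ahmadi et al. (2013)]. Averaging a Hessian against a bump function is used in [Gammer (2026)] to disprove denseness for sos rank-one convexity. We know of no earlier work that gives the rates in statements 1–3.

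Section 2 constructs the quartic, and Section 3 collects properties of the estimation problem. We prove the approximation rates in Section 4 and the statistical rates in Section 5.

## 2 Convexity and SOS-Convexity

### 2.1 Notations

Throughout, $p\ge6$ is fixed, $K$ is the closed unit ball of $\mathbb R^p$, and $Q_t=[-t,t]^p$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Positive constants $c,C$ may change from line to line. They may depend on $p$ and the true potential, but not on $n$ or the degree of an approximant.

An *sos-matrix* is a matrix $V^TV$ with $V$ a polynomial matrix. We write $U\succeq_{sos}U'$ if $U-U'$ is an sos-matrix, including in the scalar case. The sos-matrices of a given size and bounded degree form a closed convex cone, so they are preserved by integration against positive measures.

We use three cones of polynomials $s$ of degree at most $d$:

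- $\Sigma_d$, the sos-convex polynomials, for which $\nabla^2s$ is an sos-matrix;
- $\Sigma_d^K\supseteq\Sigma_d$, for which $\nabla^2s=S_0+(1-|z|^2)S_1$ with sos-matrices $S_0,S_1$ of degree at most $d$;
- $\mathcal C_d\supseteq\Sigma_d$, the polynomials convex on $\mathbb R^p$.

All three are closed. For $\Sigma_d^K$, note that a bound on $\nabla^2s$ over $K/2$ bounds both $S_0$ and $S_1$.

We need four classical inequalities for a polynomial $g$ of degree at most $k$, where $k\ge1$:

$$|g''(0)|\le k^2\|g\|_{L^\infty[-1,1]},\tag{2.1}$$

$$\|g\|_{L^\infty[-1,1]}\le Ck^{1/r}\|g\|_{L^r[-2,2]}\qquad(1\le r\le\infty),\tag{2.2}$$

$$\max_{|z|\le1}|\nabla g|\le k^2\max_{|z|\le1}|g|\qquad\text{(in any dimension)},\tag{2.3}$$

$$\max_Kg^2\le Ck^{p+1}\int_Kg^2.\tag{2.4}$$

The first two are the trigonometric inequalities of Bernstein and Nikolskii [DeVore and Lorentz (1993)], applied to $g(\sin\alpha)$ and $g(2\cos\alpha)\sin\alpha$. By testing against unit vectors, (2.1) also holds for matrix polynomials of any size. The third is from [Kellogg (1928)]. For the fourth, the uniform measure on the sphere $S^{p+1}$ projects to the uniform measure on $K$. On that sphere the polynomials of degree at most $k$ have dimension $O(k^{p+1})$, and their reproducing kernel is constant on the diagonal.

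For odd $m$, let $\tau_m$ be the even polynomial of degree $m-1$ with $\tau_m(\sin\alpha)=\sin(m\alpha)/(m\sin\alpha)$. Then $\tau_m(0)=1$, and

$$|\tau_m(t)|\le\min\Big(1,\frac1{m|t|}\Big)\quad(|t|\le1),\qquad \tau_m(t)\ge\frac12\quad(|t|\le1/m).\tag{2.5}$$

### 2.2 A Convex Quartic

Write $z=(x,y,w)\in\mathbb R^3\times\mathbb R^3\times\mathbb R^{p-6}$. With indices modulo 3, define

$$b(x,y)=8\Big[\sum_{i=1}^3x_i^2(2y_i^2+y_{i+1}^2)-(x\cdot y)^2\Big]+|x|^2|y|^2=y^TA(x)y,$$

where $A(x)$ is a symmetric matrix of quadratic forms. The bracket is the biquadratic form of [Choi and Lam (1977)]. Our potentials are

$$q(z)=10^5|x|^2+b(x,y)+|w|^2,\qquad q_k(z)=q(z)+|z|^{2k}\quad(k\ge3).$$

**Lemma 2.1.** *We have $b\ge|x|^2|y|^2$. There is a linear functional $\Lambda$ on biquadratic forms that is nonnegative on squares of bilinear forms and has $\Lambda(b)=-3/2$.*

*Proof.* By continuity we may assume that all $y_i\ne0$. Put $t_i=y_{i+1}^2/y_i^2$. By Cauchy–Schwarz, the bracket is nonnegative if $\sum_i1/(2+t_i)\le1$. Since $t_1t_2t_3=1$, this is equivalent to $t_1t_2+t_2t_3+t_3t_1\ge3$, which is the AM–GM inequality.

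Let $\Lambda$ equal $1$ on $x_ix_jy_iy_j$ for all $i,j$, equal $1/2$ on $x_i^2y_{i+1}^2$, equal $2$ on $x_{i+1}^2y_i^2$, and vanish on the other monomials. Then

$$\Lambda\Big(\big(\textstyle\sum c_{ij}x_iy_j\big)^2\Big)=\Big(\sum_ic_{ii}\Big)^2+\frac12\sum_i(c_{i,i+1}+2c_{i+1,i})^2\ge0,$$

and $\Lambda(b)=8(15/2-9)+21/2=-3/2$. □

**Lemma 2.2.** *For $z\in Q_3$ and $v=(v_x,v_y,v_w)$,*

$$v^T\nabla^2q(z)v\ge|v_x|^2+|x|^2|v_y|^2+|v_w|^2.\tag{2.6}$$

*Moreover, $q+a|z|^{2k}\in\mathcal C_{2k}$ whenever $k\ge2$ and $ka\,9^{k-2}\ge17$. In particular, $q_k\in\mathcal C_{2k}$, and $q$ is within $O(3^{-d})$ of $\mathcal C_d$ uniformly on $K$.*

*Proof.* The formula for $b$ expresses it as a quadratic form in the matrix $xy^T$, with eigenvalues in $[-7,17]$. Differentiating twice gives

$$v^T\nabla^2b\,v\ge2b(v_x,y)+2b(x,v_y)-136|x||y||v_x||v_y|.$$

The subtracted term is at most $|x|^2|v_y|^2+68^2|y|^2|v_x|^2$. On $Q_3$ we have $68^2|y|^2\le124848$, so (2.6) follows from Lemma 2.1.

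The same display gives $\nabla^2q\succeq-34|z|^2I$ everywhere. Outside $Q_3$ we have $|z|\ge3$, and hence $\nabla^2|z|^{2k}\succeq2k\,9^{k-2}|z|^2I$. This proves the second claim. □

## 3 The Maximum Likelihood Estimation Problem

### 3.1 Problem Setup

For a potential $s$, let $f_s=e^{-s}/\int_Ke^{-s}$ on $K$. The samples $X_1,\dots,X_n$ are drawn from $f_0=f_\varphi$, where $\varphi$ is $q$ or a fixed $q_k$. We write $P$ for their law, $P_n$ for the empirical measure, and $Pu=\int u\,dP$. The squared Hellinger distance is $h^2(f,g)=\int(\sqrt f-\sqrt g)^2$. Recall that

$$h^2(f,g)\le KL(f\|g)\le\int(f-g)^2/g.$$

Let $\mathcal S$ be one of our three cones. The estimator $\hat f[\mathcal S]$ is $f_{\hat s}$, where $\hat s$ solves

$$\underset{s\in\mathcal S}{\text{minimize}}\quad P_ns+\log\int_Ke^{-s}.\tag{3.1}$$

The estimator of [Hu and Cytrynbaum] is $\hat f[\Sigma_d]$.

### 3.2 Properties

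For $n\ge p+1$ the estimator almost surely exists and is unique. Indeed, modulo constants the objective is strictly convex, and its slope at infinity in a direction $s\in\mathcal S$ is $P_ns-\min_Ks$. If this slope vanishes, convexity makes $s$ constant on the convex hull of the sample, and hence constant.

Let $\hat P$ be the fitted law and put $L=P_n-\hat P$. Differentiating (3.1) gives

$$L(u)\ge0\quad(u\in\mathcal S),\qquad L(\hat s)=0.\tag{3.2}$$

Next we replace $P_n$ by a density with the same low-order moments. This is in the spirit of the information-projection analysis in [Barron and Sheu (1991)].

**Lemma 3.1.** *Let $D=D_n\ge1$ satisfy $D^{p+2}\le n$. With probability tending to one, there is a probability density $\tilde f=(1+\xi)f_0$ such that*

$$P_n\log(f_s/f_{s'})=KL(\tilde f\|f_{s'})-KL(\tilde f\|f_s)\tag{3.3}$$

*for all polynomials $s,s'$ of degree at most $D$. Moreover, $P\xi^2=O_P(D^p/n)$.*

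*Proof.* Let $\{e_j\}$ be an $L^2(P)$-orthonormal basis of the polynomials of degree at most $D$ with mean zero, and put $\xi=\sum_j(P_ne_j)e_j$. Then $P_nu=\int u(1+\xi)f_0$ for every $u$ of degree at most $D$, and $\mathbb E[P\xi^2]\le CD^p/n$. It remains to show that $\max_K|\xi|\le1$ with probability tending to one.

By (2.4), $\sum_je_j(z)^2\le CD^{p+1}$ on $K$. Thus $\xi(z)$ is an average of $n$ independent centered variables whose absolute values and variances are at most $CD^{p+1}$. Bernstein's tail inequality gives

$$\mathbb P(|\xi(z)|>1/2)\le2\exp(-cn/D^{p+1})\le2\exp(-cn^{1/(p+2)}).$$

By (2.3), $\max_K|\xi|$ is at most twice the maximum over a $(2D^2)^{-1}$-net of $K$. There is such a net with at most $CD^{2p}\le Cn^2$ points, so a union bound finishes the proof. □

**Lemma 3.2.** *Let $d=d_n\ge1$ satisfy $d^{p+2}\le n$, and let $\mathcal S$ be one of the three cones of degree $d$. If $s\in\mathcal S$ is nonrandom and $\|s-\varphi\|_{L^\infty(K)}\le C$, then*

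$$h^2(\hat f[\mathcal S],f_0)=O_P\big(d^p/n+\|s-\varphi\|_{L^2(K)}^2\big).$$

*Proof.* Apply Lemma 3.1 with $D=d$, and write $\hat f=\hat f[\mathcal S]$. We have $f_s\ge c$ and $\|f_s-f_0\|_{L^2(K)}\le C\|s-\varphi\|_{L^2(K)}$. By (3.3) and the optimality of $\hat f$,

$$h^2(\tilde f,\hat f)\le KL(\tilde f\|\hat f)\le KL(\tilde f\|f_s)\le C\big(P\xi^2+\|s-\varphi\|_{L^2(K)}^2\big).$$

Since $h^2(\tilde f,f_0)\le P\xi^2$, the triangle inequality gives the claim. □

## 4 Approximation by SOS-Convex Polynomials

Put $\gamma_k=(4k+p)/(4k-8)$ for $k\ge3$. This number decreases to 1 as $k\to\infty$.

**Theorem 4.1.** *Let $p\ge6$ and $d\ge1$.*

*(i) Every $s\in\Sigma_d^K$ satisfies $\|s-q\|_{L^r(K/2)}\ge c\,d^{-2-3/r}$ for $1\le r\le\infty$.*

*(ii) For fixed $k\ge3$, every $s\in\Sigma_d^K$ satisfies $\|s-q_k\|_{L^2(K/2)}^2\ge c\,d^{-7\gamma_k}$.*

*(iii) Some $s\in\Sigma_d$ satisfies $\|s-q\|_{L^r(K)}\le Cd^{-2-3/r}$ for all $1\le r\le\infty$.*

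*(iv) For every convex $g\in C^2(Q_3)$, some $s\in\Sigma_d$ satisfies $\|s-g\|_{L^\infty(K)}\le C\|g\|_{C^2(Q_3)}d^{-2}$.*

By (i), the exponent in (iv) cannot be improved by assuming more smoothness, even by assuming that $g$ is a polynomial.

### 4.1 Proof of the Lower Bounds

**Lemma 4.2.** *Let $S(x)=S'(x)+(1-|x|^2/4)S''(x)$, where $S',S''$ are $3\times3$ sos-matrices of degree at most $d$ in $x\in\mathbb R^3$. Then*

$$\max_{|x|\le1}\|S(x)-A(x)\|\ge c\,d^{-2}.$$

*Proof.* Write the maximum as $\varepsilon^2d^{-2}$ with $\varepsilon\ge0$. We may assume $\varepsilon\le1$. Factor $S'=V^TV$ and $S''=W^TW$, and let $Z$ be $V$ stacked above $W$. Leading terms in a sum of squares cannot cancel, so $\deg Z\le d/2$. On the unit ball $Z^TZ\preceq\frac43S$, which gives

$$\|Z(x)\|\le C(|x|+\varepsilon/d).$$

In this proof, subscripts denote homogeneous parts. In particular $\|Z_0\|\le C\varepsilon/d$.

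Fix $|x|\le1$, and let $m\in\{d,d+1\}$ be odd. By (2.5), the matrix polynomial $t\mapsto\tau_m(t)Z(tx)$ has norm at most $C/d$ on $[-1,1]$. Its degree is at most $2d$, so (2.1) bounds its quadratic coefficient:

$$\|Z_2(x)+\tfrac12\tau_m''(0)Z_0\|\le Cd.$$

Since $|\tau_m''(0)|\le d^2$, we obtain $\|Z_2(x)\|\le Cd$.

Applying (2.1) to $S(tx)-A(tx)$ gives $\|S_2(x)-A(x)\|\le C\varepsilon^2$. On the other hand,

$$S_2=Z_1^TZ_1+Z_0^TZ_2+Z_2^TZ_0-\tfrac14|x|^2W_0^TW_0.$$

Therefore $\|Z_1^TZ_1-A\|\le C\varepsilon$ on the unit ball. The form $|Z_1(x)y|^2$ is a sum of squares of bilinear forms, so Lemma 2.1 yields

$$0\le\Lambda(|Z_1(x)y|^2)\le-3/2+C\varepsilon.$$

Hence $\varepsilon\ge c$. □

*Proof of Theorem 4.1(i) and (ii).* Let $s\in\Sigma_d^K$ and $0<\ell\le1/(4\sqrt p)$, so that $Q_{2\ell}\subset K/2$. Put $\bar s(z)=\ell^{-4}s(\ell z)$ and $\bar q(z)=\ell^{-4}q(\ell z)$. By homogeneity, $\nabla_y^2\bar q=2A(x)$. Fix a smooth probability density $\psi(y,w)$ with compact support in $(-2,2)^{p-3}$, and define

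$$S(x)=\frac12\int\nabla_y^2\bar s(x,y,w)\,\psi(y,w)\,dy\,dw.$$

The weight in the certificate for $\bar s$ is

$$1-\ell^2|z|^2=\big[1-\ell^2(4+|y|^2+|w|^2)\big]+4\ell^2(1-|x|^2/4),$$

and the bracket is positive on the support of $\psi$. Principal submatrices of sos-matrices are sos-matrices. Hence $S$ has the form required by Lemma 4.2.

Integrating by parts twice in $y$,

$$S(x)-A(x)=\frac12\int(\bar s-\bar q)\,\nabla_y^2\psi\,dy\,dw.$$

By Hölder's inequality, each entry of $S-A$ has $L^r([-2,2]^3)$ norm at most $C\|\bar s-\bar q\|_{L^r(Q_2)}$. Lemma 4.2, together with (2.2) in each of the three variables $x_i$, gives

$$cd^{-2}\le Cd^{3/r}\|\bar s-\bar q\|_{L^r(Q_2)}.$$

Undoing the scaling,

$$\|s-q\|_{L^r(Q_{2\ell})}\ge c\,\ell^{4+p/r}d^{-2-3/r},\tag{4.1}$$

with $c$ independent of $\ell$. Taking $\ell=1/(4\sqrt p)$ proves (i).

For (ii), (4.1) and the triangle inequality give

$$\|s-q_k\|_{L^2(Q_{2\ell})}\ge\ell^{4+p/2}\big(cd^{-7/2}-C\ell^{2k-4}\big).$$

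Take $\ell$ to be a small constant multiple of $d^{-7/(4k-8)}$ and square. □

### 4.2 Proof of the Upper Bounds

We convolve with a kernel that is a perfect square, and then correct for truncation. Correcting a locally convex polynomial by a term that is small on the domain goes back to [Shvedov (1982)]. Here the correction must also carry a certificate.

**Lemma 4.3.** *There are constants $a,C$ depending only on $p$ with the following property. Let $k\ge1$, and let $\sigma$ be a sum of squares of degree at most $2k$ with $\sigma\le\varepsilon$ on $Q_1$. Then some polynomial $E$ of degree at most $Ck$ satisfies $\nabla^2E\succeq_{sos}\sigma I$ and $|E|\le Ck^a\varepsilon$ on $Q_1$.*

*Proof.* Let $T_j$ be the Chebyshev polynomials and put $\rho=\sum_{j=0}^kT_j^2$. Write $\sigma=\sum_lg_l^2$, and expand each $g_l$ in the products $\prod_iT_{\alpha_i}(z_i)$ with $0\le\alpha_i\le k$. By orthogonality, the squares of all the coefficients sum to at most $2^p\varepsilon$. Lagrange's identity then gives

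$$\sigma\preceq_{sos}2^p\varepsilon\prod_i\rho(z_i).$$

Put $\nu=2^p$. Iterating $UV\preceq_{sos}(U^2+V^2)/2$ shows that a product of $\nu$ polynomials is at most the average of their $\nu$th powers in the sos order. Padding with ones, we get

$$\prod_i\rho(z_i)\preceq_{sos}\sum_i\eta(z_i),\qquad\eta=1+\rho^\nu.$$

Define $R$ by $R(0)=\eta(0)$, $R'(0)=\eta'(0)$ and $R''=1+(\eta'')^2$. Since $R''\ge\eta''$, the univariate polynomial $R-\eta$ is nonnegative, and so is a sum of squares. Thus $G(z)=\sum_iR(z_i)$ satisfies $G\succeq_{sos}\prod_i\rho(z_i)\succeq_{sos}0$ and $\nabla^2G\succeq_{sos}I$. It follows that

$$\nabla^2(G^2)=2\nabla G\nabla G^T+2G\nabla^2G\succeq_{sos}\prod_i\rho(z_i)\,I.$$

Take $E=2^p\varepsilon G^2$. Its degree is at most $8\nu k$. By (2.3), $|\eta''|\le Ck^{\nu+4}$ on $[-1,1]$, so the bound holds with $a=4\nu+16$. □

Fix an integer $\kappa\ge p+a+10$. For odd $m$, let $H_m(z)$ be the multiple of $\prod_i\tau_m(z_i/4)^{2\kappa}$ whose integral over $Q_4$ is 1. By (2.5),

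$$H_m(z)\le Cm^p(1+m|z|)^{-2\kappa}\ \text{ on }Q_4,\qquad H_m\ge cm^p\ \text{ on }Q_{4/m}.\tag{4.2}$$

Fix a smooth function $0\le\chi\le1$ that equals 1 on $Q_2$ and is supported in the interior of $Q_3$. Define the polynomial

$$J_mg(z)=\int H_m(z-t)\chi(t)g(t)\,dt.$$

On $Q_1$ this equals $\bar H_m*(\chi g)$, where $\bar H_m=H_m\mathbf 1_{Q_4}$. The probability density $\bar H_m$ is even in each coordinate and has second moment $O(m^{-2})$.

For a fixed polynomial $g$, removing $\chi$ changes this convolution by $O(m^{-10})$ on $Q_1$, by (4.2). Taylor expansion therefore gives

$$J_mg=\bar H_m*g+O(m^{-10})=g+m^{-2}\pi_m+O(m^{-10})\quad\text{on }Q_1,\tag{4.3}$$

where $\pi_m$ is a polynomial that is bounded on $Q_1$ uniformly in $m$.

**Lemma 4.4.** *There are an integer $C_1$ and polynomials $E_m$, with $|E_m|\le Cm^{-10}$ on $Q_1$, such that*

$$J_mg+\|g\|_{C^2(Q_3)}E_m\in\Sigma_{C_1m}$$

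*for every odd $m$ and every convex $g\in C^2(Q_3)$.*

*Proof.* For all $z\in\mathbb R^p$,

$$\nabla^2J_mg(z)=\int H_m(z-t)\nabla^2(\chi g)(t)\,dt.$$

The matrix $\nabla^2(\chi g)$ is positive semidefinite on $Q_2$, and is at least $-C\|g\|_{C^2(Q_3)}I$ on $Q_3\setminus Q_2$. Since $H_m(z-t)$ is the square of a polynomial in $z$,

$$\nabla^2J_mg+C\|g\|_{C^2(Q_3)}\sigma_mI\succeq_{sos}0,\qquad\sigma_m(z)=\int_{Q_3\setminus Q_2}H_m(z-t)\,dt.$$

The polynomial $\sigma_m$ is a sum of squares of degree at most $2\kappa pm$. By (4.2), it is at most $Cm^{p-2\kappa}$ on $Q_1$. Apply Lemma 4.3 to $C\sigma_m$. □

*Proof of Theorem 4.1(iii) and (iv).* We may assume that $d$ is large, since otherwise $s=0$ works. Let $m$ be the largest odd integer with $C_1m\le d$. Taylor's formula and the symmetry of $\bar H_m$ give $|J_mg-g|\le C\|g\|_{C^2(Q_3)}m^{-2}$ on $Q_1$. With Lemma 4.4, this proves (iv).

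For (iii) we cancel the smoothing error in advance, and restore convexity only near $\{x=0\}$. Let $\mu=\frac12\int t_1^2\bar H_m(t)\,dt=O(m^{-2})$. Because $q$ is quartic,

$$\bar H_m*(q-\mu\Delta q)=q+\text{constant}.\tag{4.4}$$

Fix a smooth function $0\le\zeta\le1$ on $\mathbb R^3$ that equals 1 for $|x|\le1$ and vanishes for $|x|\ge2$. For $0<\delta\le1$, put

$$B(z)=\lambda\delta^2|y|^2\zeta(x/\delta).$$

The gradient of $\zeta$ vanishes on the unit ball, so $\delta|(\nabla\zeta)(x/\delta)|\le C|x|$. Hence on $Q_3$,

$$v^T\nabla^2B\,v\ge2\lambda\delta^2\zeta(x/\delta)|v_y|^2-C\lambda\big(|v_x|^2+|x|^2|v_y|^2\big).$$

Fix $0<\lambda\le1/2$ with $C\lambda\le1/2$. Adding (2.6), and treating $|x|\le\delta$ and $|x|\ge\delta$ separately, we get $\nabla^2(q+B)\succeq\lambda\delta^2I$ on $Q_3$.

Now let $\delta$ be a sufficiently large constant multiple of $1/m$. Then $g=q-\mu\Delta q+B$ is convex on $Q_3$ and has bounded $C^2$ norm. By Lemma 4.4, (4.3) and (4.4), after subtracting a constant we obtain $s\in\Sigma_d$ with

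$$s-q=\bar H_m*(\chi B)+O(m^{-10})\quad\text{on }Q_1.$$

By Young's inequality, the $L^r$ norm of the convolution is at most $\|\chi B\|_{L^r}\le C\delta^{2+3/r}$. This proves (iii). □

## 5 Theoretical Properties of the Estimator

**Theorem 5.1.** *Fix $p\ge6$, let $K$ be the unit ball, and let $\mathcal S_d$ denote either $\Sigma_d$ or $\Sigma_d^K$.*

*(i) If $f_0=f_q$, then with probability tending to one,*

$$\inf_{d\ge0}h^2(\hat f[\mathcal S_d],f_0)\ge c\,n^{-7/(p+7)}.$$

*This order is attained: $h^2(\hat f[\mathcal S_d],f_0)=O_P(n^{-7/(p+7)})$ for $d=\lceil n^{1/(p+7)}\rceil$. In contrast, $h^2(\hat f[\mathcal C_d],f_0)=O_P((\log n)^p/n)$ for $d=2\lceil\log n\rceil$.*

*(ii) If $f_0=f_{q_k}$ with $k\ge3$ fixed, then $h^2(\hat f[\mathcal C_{2k}],f_0)=O_P(1/n)$, while with probability tending to one,*

$$\inf_{d\ge0}h^2(\hat f[\mathcal S_d],f_0)\ge c\,n^{-7\gamma_k/(p+7)}.$$

The lower bounds hold for all degrees simultaneously, so they apply to every rule for selecting $d$. We treat three ranges of degrees, separated by

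$$d_*=n^{1/(p+7)},\qquad D=\lceil d_*^{\,p/(p-1)}\rceil.$$

Since $p/(p-1)\le6/5$, for large $n$ we have

$$\frac{d_*^p}{n}=d_*^{-7},\qquad\frac{D^{p-1}}n\ge d_*^{-7},\qquad\frac{d_*^2D^p}{n}\le Cd_*^{-19/5},\qquad D^{p+2}\le n.\tag{5.1}$$

### 5.1 Approximation Error at Small Degrees

**Lemma 5.2.** *Let $d\ge1$. Every $s\in\Sigma_d^K$ satisfies $h^2(f_s,f_q)\ge cd^{-7}$ and $h^2(f_s,f_{q_k})\ge cd^{-7\gamma_k}$.*

*Proof.* Let $f_0$ be $f_q$ or $f_{q_k}$. We claim that there is $h_0>0$ such that, for $s$ convex on $K$, the bound $h(f_s,f_0)\le h_0$ implies $|\log(f_s/f_0)|\le1$ on $K/2$.

Otherwise there are counterexamples $s_j$ with $h(f_{s_j},f_0)\to0$. Along a subsequence, $-\log f_{s_j}\to-\log f_0$ almost everywhere. Finite convex functions that converge to finite limits on a dense subset of an open convex set converge locally uniformly [Rockafellar (1970), Theorem 10.8]. This is a contradiction.

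So either $h(f_s,f_0)>h_0$, or $h(f_s,f_0)\ge c\|\log(f_s/f_0)\|_{L^2(K/2)}$. The cone $\Sigma_d^K$ is invariant under adding constants, so Theorem 4.1(i) and (ii) finish the proof. □

### 5.2 Sampling Error at Large Degrees

Above $d_*$ we must show that the estimator fits the noise in spite of the shape constraint. We do this by putting test functions chosen from the sample into (3.2).

**Lemma 5.3.** *For each $n$, let $u_1,\dots,u_N$ be nonrandom nonnegative functions on $K$ with $\sum_ju_j\le C$ and $\operatorname{Var}_P(u_j)\ge\omega$. Suppose that $n\omega\to\infty$ and $N^2\omega\to\infty$. Let $u$ be the sum of those $u_j$ for which $P_nu_j<Pu_j$. Then with probability tending to one,*

$$(P-P_n)u\ge cN\sqrt{\omega/n}.$$

*Proof.* Put $Y_j=(P-P_n)u_j$ and $\omega_j=\operatorname{Var}_P(u_j)$. Then $\mathbb EY_j^2=\omega_j/n$, and for large $n$,

$$\mathbb EY_j^4\le3\omega_j^2/n^2+C\omega_j/n^3\le C\omega_j^2/n^2.$$

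By Hölder's inequality, $\mathbb E|Y_j|\ge(\mathbb EY_j^2)^{3/2}(\mathbb EY_j^4)^{-1/2}\ge c\sqrt{\omega/n}$. Each $Y_j$ is centered, so $(P-P_n)u=\sum_j\max(Y_j,0)$ has mean at least $cN\sqrt{\omega/n}$.

Changing one sample changes this sum by at most $C/n$. By the Efron–Stein inequality its variance is at most $C/n$. Chebyshev's inequality and $N^2\omega\to\infty$ give the result. □

We also use the pointwise bound $f_0-\hat f\le2\sqrt{f_0}\big(\sqrt{f_0}-\sqrt{\hat f}\big)$. For $u\ge0$ it implies

$$(P-\hat P)u\le2h(\hat f,f_0)\sqrt{Pu^2}.\tag{5.2}$$

**Proposition 5.4.** *Let $\varphi$ be $q$ or a fixed $q_k$. With probability tending to one, $h^2(\hat f[\mathcal S_d],f_0)\ge cd_*^{-7}$ for all $d\ge d_*$.*

*Proof.* Write $\hat f=\hat f[\mathcal S_d]$ and $h=h(\hat f,f_0)$. The test functions, events and $O_P$ terms below do not depend on $d$ within each range.

**Degrees $d_*\le d\le D$.** Here we use bumps in the interior of $K$. Let $m$ be the largest odd integer with $C_1m\le d_*$. Let $U\subset K$ be the ball of radius $1/4$ centered at $(1/2,0,\dots,0)$. By (2.6), $\nabla^2\varphi\succeq I/16$ on $U$.

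Fix a nonzero smooth function $0\le\beta\le1$ supported in the interior of $Q_1$. Choose $N\asymp m^p$ cubes $z_j+Q_{1/m}\subset U$ with disjoint interiors, and put

$$\beta_j(z)=\beta(m(z-z_j)),\qquad u_j=J_m\beta_j.$$

On $K$ we have $u_j\ge0$ and $\sum_ju_j\le1$. Also $Pu_j\le Cm^{-p}$, and (4.2) gives $u_j\ge c$ on $z_j+Q_{1/m}$. Thus $\operatorname{Var}_P(u_j)\ge cm^{-p}$ for large $n$, and Lemma 5.3 applies. It provides a random subsum $\bar\beta$ of the $\beta_j$ for which $u=J_m\bar\beta$ satisfies

$$(P-P_n)u\ge c\sqrt{m^p/n}\ge cd_*^{-7/2}\tag{5.3}$$

with probability tending to one.

For a small fixed $\lambda>0$, the function $\varphi+\lambda m^{-2}\bar\beta$ is convex on $Q_3$ and has bounded $C^2$ norm, whatever the subsum. By Lemma 4.4 and (4.3), some element of $\Sigma_d\subseteq\mathcal S_d$ equals

$$\varphi+m^{-2}\pi_m+\lambda m^{-2}u+O(m^{-10})\quad\text{on }K.$$

Applying (3.2) to this element gives

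$$-\lambda L(u)\le m^2L(\varphi)+L(\pi_m)+O(m^{-8}).\tag{5.4}$$

The function $\pi_m$ is bounded and nonrandom, so

$$L(\pi_m)=(P_n-P)\pi_m+(P-\hat P)\pi_m\le O_P(n^{-1/2})+Ch.$$

To bound $L(\varphi)$, recall that $L$ annihilates $\hat s$ and the constants. Lemma 3.1 at degree $D$ gives

$$L(\varphi)=L\big(\log(\hat f/f_0)\big)=P_n\log(\hat f/f_0)-KL(\hat f\|f_0)\le KL(\tilde f\|f_0)\le P\xi^2=O_P(D^p/n).$$

By (5.1), inequality (5.4) becomes $-L(u)\le Ch+O_P(d_*^{-19/5})$. Together with (5.2), this yields

$$(P-P_n)u=(P-\hat P)u-L(u)\le Ch+O_P(d_*^{-19/5}).$$

Since $19/5>7/2$, comparison with (5.3) shows that, with probability tending to one, $h\ge cd_*^{-7/2}$ throughout this range.

**Degrees $d\ge D$.** Here we use caps at the boundary, as in the minimax constructions of [Kim and Samworth (2016)]. Let $m$ now be the largest odd integer with $\kappa m\le D$, and define

$$\Phi(t)=m^4\int_{-1}^t(t-t')\,\tau_m\Big(\sqrt{(1-t')/2}\Big)^{2\kappa}dt'.$$

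This is an integrated Jackson kernel, as in [Cao and Gonska (1994)] and [Bondarenko et al. (2026)]. Since $\tau_m$ is even, $\Phi$ is a polynomial of degree at most $D$, and $\Phi''$ is the square of a polynomial. Integrating (2.5), we find for $|t|\le1$ that

$$0\le\Phi(t)\le C\big(1+m^2(1-t)\big)^{2-\kappa},\qquad\Phi(t)\ge c\ \text{ if }t\ge1-m^{-2}.\tag{5.5}$$

Choose $N\asymp m^{p-1}$ unit vectors $\theta_j$ at mutual distances at least $1/m$, and put $u_j(z)=\Phi(\theta_j\cdot z)$. Each $u_j$ lies in $\Sigma_D$, because its Hessian is $\Phi''(\theta_j\cdot z)\theta_j\theta_j^T$.

We have $2(1-\theta_j\cdot z)=|z-\theta_j|^2+1-|z|^2$ and $\kappa-2\ge p+1$. So (5.5) and the separation of the $\theta_j$ give, on $K$,

$$\sum_ju_j(z)\le\frac{C}{1+m^2(1-|z|)}\sum_j\big(1+m^2|z-\theta_j|^2\big)^{-p}\le\frac{C}{1+m^2(1-|z|)}.$$

In particular, every subsum $u$ satisfies $Pu^2\le Cm^{-2}$.

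Each $u_j$ is at least $c$ on a cap of volume $\asymp m^{-p-1}$, and tends to zero uniformly on the opposite half-ball. Hence $\operatorname{Var}_P(u_j)\ge\omega=cm^{-p-1}$. By (5.1) we have $n\omega\to\infty$, and $N^2\omega\asymp m^{p-3}\to\infty$.

The subsum $u$ from Lemma 5.3 lies in $\mathcal S_d$ for every $d\ge D$, so $L(u)\ge0$. With probability tending to one, (5.2) now gives

$$c\,m^{(p-3)/2}n^{-1/2}\le(P-P_n)u\le(P-\hat P)u\le Ch/m.$$

Therefore $h^2\ge cm^{p-1}/n\ge cd_*^{-7}$, by (5.1). □

### 5.3 Convergence Rate

*Proof of Theorem 5.1.* For $d\le d_*$, apply Lemma 5.2 to $\mathcal S_d\subseteq\Sigma^K_{\lceil d_*\rceil}$. For $d\ge d_*$, apply Proposition 5.4. Since $d_*^{-7}=n^{-7/(p+7)}$ and $\gamma_k>1$, this proves both lower bounds.

The three upper bounds follow from Lemma 3.2. For $\mathcal S_d$ with $d=\lceil d_*\rceil$, take $s$ from Theorem 4.1(iii), which gives $O_P(d^p/n+d^{-7})=O_P(d_*^{-7})$. For $\mathcal C_d$ with $d=2\lceil\log n\rceil$, take $s$ from Lemma 2.2, whose squared error is $O(9^{-d})=O(1/n)$. In part (ii), take $s=q_k$. □

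## 6 Future Work

We leave three questions open.

1. **The worst potential.** The exponent $7/(p+7)$ is exact for $q$. We do not know whether some other polynomial potential gives a smaller one.

2. **Low dimensions.** Our construction needs six variables, and in one variable convexity and sos-convexity coincide. The cost of the certificate for $2\le p\le5$ is not determined here.

3. **Denominators.** The obstruction in Lemma 4.2 is local. It does not rule out certificates that first multiply the Hessian by a sum of squares vanishing on $\{x=0\}$. It would be useful to know whether such a multiplier can be learned efficiently from the sample.

## References

[Ahmadi and Parrilo (2013)] Ahmadi, A. A., and Parrilo, P. A. A complete characterization of the gap between convexity and sos-convexity. *SIAM J. Optim.* 23, 811–833.

[Ahmadi et al. (2013)] Ahmadi, A. A., Olshevsky, A., Parrilo, P. A., and Tsitsiklis, J. N. NP-hardness of deciding convexity of quartic polynomials and related problems. *Math. Program.* 137, 453–476.

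[Barron and Sheu (1991)] Barron, A. R., and Sheu, C.-H. Approximation of density functions by sequences of exponential families. *Ann. Statist.* 19, 1347–1369.

[Benoist (2021)] Benoist, O. On the bad points of positive semidefinite polynomials. *arXiv:2103.16134*.

[Bondarenko et al. (2026)] Bondarenko, A., Prymak, A., and Shevchuk, I. Convex polynomial approximation on the unit ball. *arXiv:2611.21329*.

[Cao and Gonska (1994)] Cao, J.-D., and Gonska, H. H. Pointwise estimates for higher order convexity preserving polynomial approximation. *J. Austral. Math. Soc. Ser. B* 36, 213–233.

[Choi and Lam (1977)] Choi, M.-D., and Lam, T.-Y. Extremal positive semidefinite forms. *Math. Ann.* 231, 1–18.

[Cule et al. (2010)] Cule, M., Samworth, R., and Stewart, M. Maximum likelihood estimation of a multi-dimensional log-concave density. *J. R. Statist. Soc. B* 72, 545–607.

[Curmei and Hall (2025)] Curmei, M., and Hall, G. Shape-constrained regression using sum of squares polynomials. *Oper. Res.* 73.

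[DeVore and Lorentz (1993)] DeVore, R. A., and Lorentz, G. G. *Constructive Approximation*. Springer.

[Gammer (2026)] Gammer, F. Sum-of-squares rank-one convexity: a semidefinite approach to Morrey's problem. *arXiv:2611.35338*.

[Hu and Cytrynbaum] Hu, W., and Cytrynbaum, M. Maximum likelihood estimation of a multi-dimensional log-concave density through SOS-convexity. Manuscript.

[Kellogg (1928)] Kellogg, O. D. On bounded polynomials in several variables. *Math. Z.* 27, 55–64.

[Kim and Samworth (2016)] Kim, A. K. H., and Samworth, R. J. Global rates of convergence in log-concave density estimation. *Ann. Statist.* 44, 2756–2779.

[Lasserre and Netzer (2007)] Lasserre, J. B., and Netzer, T. SOS approximations of nonnegative polynomials via simple high degree perturbations. *Math. Z.* 256, 99–112.

[Rockafellar (1970)] Rockafellar, R. T. *Convex Analysis*. Princeton University Press.

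[Shvedov (1982)] Shvedov, A. S. Coconvex approximation of functions of several variables by polynomials. *Math. USSR-Sb.* 43, 515–526.

[Taveira Blomenhofer et al. (2026)] Taveira Blomenhofer, A., Gribling, S., Henrion, D., Korda, M., Kumar, P., Magron, V., Slot, L., Vargas, L. F., and Vera, J. Optimal degree bounds for sum-of-squares representations. *arXiv:2610.24638*.
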